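\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}
\newtheorem{exa}[defn]{Example}

\title[Attainment in the multi-marginal c-convex duality]{Exact Criteria for Attainment in the Multi-Marginal C-Convex Duality for Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

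\begin{document}

\begin{abstract}
Sester's c-convex duality writes the value of a multi-period martingale transport problem as a supremum over integrable potentials. We determine for which marginals this supremum is a maximum. For atomless marginals supported on intervals, explicit tests on call prices are necessary and sufficient for attainment in $L^p$ for all bounded costs, and for attainment in $L^1$ for all integrable costs. The tests are sufficient for arbitrary irreducible marginals, and they yield the duality for costs that are only Borel measurable.
\end{abstract}

\maketitle

\section{Introduction}
Let $n\ge2$ and let $\mu_1,\dots,\mu_n$ be probability measures on $\R$ that have finite first moments and increase in convex order. We write $S_1,\dots,S_n$ for the coordinates of $\R^n$, and $\M=\M(\mu_1,\dots,\mu_n)$ for the set of laws under which $(S_i)$ is a martingale with $S_i\sim\mu_i$. This set is non-empty by \cite{Strassen}. For a Borel cost $c$, the \emph{martingale optimal transport (MOT)} problem is
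\begin{equation}\label{eq_primal}
\mathrm P(c):=\inf_{\Q\in\M}\E_\Q[c(S_1,\dots,S_n)].
\end{equation}
Its dual maximizes $\sum_i\int u_i\dd\mu_i$ over those $u_i\in L^1(\mu_i)$ that satisfy, for some functions $\Delta_j$,
\begin{equation}\label{eq_subhedge}
\sum_{i=1}^nu_i(x_i)+\sum_{j=1}^{n-1}\Delta_j(x_1,\dots,x_j)(x_{j+1}-x_j)\le c(x_1,\dots,x_n)\qquad\text{on }\R^n.
\end{equation}
Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} proved that the two values agree for lower semi-continuous costs with a linear lower bound. For $n=2$ they also removed the constraint \eqref{eq_subhedge} by means of convex envelopes. Sester \cite{Sester} extended this c-convex duality to every $n$.

These theorems do not provide a maximizer. In classical transport, integrable maximizers exist for all marginals and all bounded Borel costs \cite{Kellerer}. In MOT they may fail to exist, even for bounded costs and irreducible marginals, see \cite[Section 4.3]{BHP}, \cite[Example 8.4]{BNT} and \cite[Example 4.4]{BLO}. The general existence theorems \cite{BNT,NST,CLS} therefore give up the integrability of the $u_i$.

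In this paper we keep the dual problem of \cite{Sester} and characterize the marginals for which it can always be solved.

\subsection{The multi-period convex duality result}

\begin{defn}[Biconjugates and potentials]\label{def_bi}
For $F:\R\to[-\infty,\infty]$, the \emph{convex biconjugate} $F^{**}$ is the supremum of the affine minorants of $F$, with $\sup\emptyset=-\infty$. We denote by $\mathcal U$ the set of tuples $u=(u_2,\dots,u_n)$ of Borel functions $u_i:\R\to[-\infty,\infty)$ with $u_i\in L^1(\mu_i)$.\footnote{As in \cite{BLO,CLS}, a potential may equal $-\infty$ on a null set, for instance outside the support of its marginal. Our non-existence results hold in this class, and hence also for real-valued potentials.}
\end{defn}

For $u\in\mathcal U$ put $c_n(u,x_1,\dots,x_n):=c(x_1,\dots,x_n)-\sum_{i=2}^nu_i(x_i)$ and
\[
c_i(u,x_1,\dots,x_i):=\big(c_{i+1}(u,x_1,\dots,x_i,\cdot)\big)^{**}(x_i),\qquad i=n-1,\dots,1.
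\]
The c-convex dual objective is
\[
\mathrm V_c(u):=\int c_1(u,x)\dd\mu_1(x)+\sum_{i=2}^n\int u_i\dd\mu_i .
\]

\begin{prop}[\cite{Sester}, Proposition 2.1]\label{prop_sester}
Let $c:\R^n\to(-\infty,\infty]$ be lower semi-continuous, with $c\ge-K(1+\sum_i|x_i|)$ for some constant $K$ and $\mathrm P(c)<\infty$. Then $\mathrm P(c)=\sup_{u\in\mathcal U}\mathrm V_c(u)$.
\end{prop}

We call $u\in\mathcal U$ a \emph{dual solution} for $c$ if $\mathrm V_c(u)=\mathrm P(c)$. Its existence means both that the duality holds and that the supremum is attained. We call a cost \emph{integrable} if it is real-valued, Borel, and integrable under every $\Q\in\M$. Every Borel cost with $|c|\le\sum_ia_i(x_i)$ for real-valued $a_i\in L^1(\mu_i)$ is integrable.

\section{Main results}\label{sec_main}
Let $m$ be the common mean of the marginals. For $i=1,\dots,n-1$ and $z\in\R$ set
\[
D_i(z):=\int(y-z)^+\dd(\mu_{i+1}-\mu_i)(y),\qquad W_i(z):=\int(y-z)^+\dd\mu_{i+1}(y)-(m-z)^+ .
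\]
These are the prices of the calendar spread and of the out-of-the-money option with strike $z$. We have $0\le D_i\le W_i$, and $I_i:=\{W_i>0\}$ is the interior of the convex hull of the support of $\mu_{i+1}$. As in \cite{BJ}, the marginals are \emph{irreducible} if $\mu_i(I_i)=1$ and $D_i>0$ on $I_i$ for every $i<n$. We call them \emph{regular} if each $\mu_i$ is atomless and its support is an interval.

\begin{defn}[Cuts]\label{def_cut}
An interval $J=[s,t]$ of length $|J|=t-s>0$ is a \emph{cut} for step $i$ if
\begin{equation}\label{eq_cut}
D_i(z)\le\int_J|y-z|\dd\mu_{i+1}(y)\qquad\text{for all }z\in J.
\end{equation}
We attach to $J$ the payoff
\[
h_J(y):=\frac1{|J|}\begin{cases}(y-s)^+&\text{if }m<s,\\ (t-y)^+&\text{if }t<m,\\ |y-m|&\text{if }m\in J.\end{cases}
\]
For $p\in[1,\infty]$ we define $\Lambda_p:=\max_{i<n}\Lambda_{i,p}$, where
\[
\Lambda_{i,p}:=\sup\Big\{\|h_{J_1}+\dots+h_{J_N}\|_{L^p(\mu_{i+1})}~\Big|~N\ge0,\ J_1,\dots,J_N\text{ pairwise disjoint cuts for step }i\Big\}.
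\]
\end{defn}

The first theorem concerns bounded costs. Its moment assumption is automatic for $p=1$.

\begin{thm}\label{thm_bounded}
Let $p\in[1,\infty]$ and assume that the identity belongs to $L^p(\mu_n)$. Consider the following statements.
\begin{itemize}
\item[(i)] The marginals are irreducible and $\Lambda_p<\infty$.
\item[(ii)] Every bounded Borel cost has a dual solution with $u_i\in L^p(\mu_i)$ for all $i$.
\item[(iii)] Every bounded continuous cost has a dual solution with $u_i\in L^p(\mu_i)$ for all $i$.
\end{itemize}
Then \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}, and under \textup{(i)} the solution can be chosen with
\begin{equation}\label{eq_bound}
\|u_i\|_{L^p(\mu_i)}\le801\,(1+\Lambda_p)\,(\sup c-\inf c),\qquad i=2,\dots,n.
\end{equation}
For regular marginals the three statements are equivalent.
\end{thm}

For unbounded costs the criterion is more restrictive and simpler.

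\begin{thm}\label{thm_integrable}
Assume that the marginals are irreducible, or that they are regular. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] The marginals are irreducible and $\rho:=\max_{i<n}\sup_{I_i}W_i/D_i<\infty$.
\item[(ii)] Every integrable cost has a dual solution.
\item[(iii)] Every non-negative, lower semi-continuous, integrable cost has a dual solution.
\end{itemize}
\end{thm}

We prove the two theorems in Sections~\ref{sec_proof1} and~\ref{sec_proof2}.

\begin{rem}\label{rem_main}~
\begin{itemize}
\item[(a)] In both theorems the costs in (iii) satisfy the assumptions of Proposition~\ref{prop_sester}, so (iii) is purely a statement about attainment there. Statement (ii) also removes the semi-continuity from that proposition, and Theorem~\ref{thm_integrable} replaces its growth bound by integrability. The classes in (ii) are invariant under $c\mapsto-c$, so upper price bounds are covered too.

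\item[(b)] The proofs also give $u_1\in L^1(\mu_1)$ and Borel functions $\Delta_j$ that satisfy \eqref{eq_subhedge} with $\sum_i\int u_i\dd\mu_i=\mathrm P(c)$. The $\Delta_j$ may be unbounded, but the trading gains form a true martingale under every $\Q\in\M$.

\item[(c)] Let $\Q\in\M$, and let $\kappa_i$ be the conditional law of $S_{i+1}$ given $\F_i:=\sigma(S_1,\dots,S_i)$. Put--call parity gives
\begin{equation}\label{eq_D}
D_i(z)=\E_\Q\Big[\min\Big\{\int(y-z)^+\dd\kappa_i(y),\ \int(z-y)^+\dd\kappa_i(y)\Big\}\Big].
\end{equation}
Hence $[s,t]$ is a cut whenever, for some $\Q$, almost every $\kappa_i$ is carried by $(-\infty,t]$ or by $[s,\infty)$. A zero of $D_i$ is a point that no kernel straddles, and a cut is a version of such a point with positive width.

\item[(d)] For irreducible marginals, let $R_i(y)$ be the supremum of $W_i/D_i$ over the points of $I_i$ between $m$ and $y$. Then
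\[
\Lambda_{i,1}\le2\int R_i\dd\mu_{i+1}\le2\rho .
\]
Indeed, let $z$ be the point of a cut $J$ closest to $m$. Then $\int h_J\dd\mu_{i+1}\le2W_i(z)/|J|$, and \eqref{eq_cut} gives $D_i(z)\le|J|\,\mu_{i+1}(J)$. So $\int h_J\dd\mu_{i+1}\le2\int_JR_i\dd\mu_{i+1}$, and we sum over disjoint cuts. Note also that, for $\varepsilon\in(0,1]$, the inequality $D_i\ge\varepsilon W_i$ says exactly that $\mu_i$ precedes $(1-\varepsilon)\mu_{i+1}+\varepsilon\delta_m$ in convex order.
\end{itemize}
\end{rem}

\subsection{Discussion of Theorems~\ref{thm_bounded} and~\ref{thm_integrable} and relation to numerics}
Earlier attainment results are of two kinds. The first kind relaxes the dual. Beiglb\"ock, Nutz and Touzi \cite{BNT} for $n=2$, and Nutz, Stebegg and Tan \cite{NST} for all $n$, obtain quasi-sure optimizers for measurable costs, priced by a generalized integral. Che, Lim and Sun \cite{CLS} obtain pathwise optimizers for several assets under irreducibility. These potentials need not be integrable, so $\mathrm V_c$ need not be defined at them. The second kind gives sufficient conditions for two marginals. Beiglb\"ock, Lim and Ob\l\'oj \cite[Theorem 2.4]{BLO} find Lipschitz maximizers for compact supports and Lipschitz costs that are semiconvex in the second variable. Carlier, Malamut and Sylvestre \cite{CMS} prove attainment under a Slater-type qualification.

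Our criteria are necessary as well as sufficient, and they allow any number of periods and unbounded supports. For sufficiency we start from the relaxed optimizer of \cite{NST} and use the moderator technique of \cite{BNT,NST}. The new step is a bound for the moderators in terms of cuts. For necessity we build a counterexample from any regular marginals that fail the test, whereas the examples in \cite{BNT,BLO} use specially designed marginals.

\begin{exa}\label{exa_scale}
Let $\mu_i$ be the law of $m+a_iZ$, where $Z$ is centered and non-constant and $0\le a_1<\dots<a_n$. Then $\mu_i(I_i)=1$, and convexity gives $D_i\ge(1-a_i/a_{i+1})W_i$. So $\rho<\infty$. This covers the Bachelier model.

For log-normal marginals with a common mean and strictly increasing variances, $D_i>0$ on $I_i=(0,\infty)$. The density $\mathrm d\mu_i/\mathrm d\mu_{i+1}$ tends to $0$ at both ends of $I_i$, so $D_i/W_i\to1$ there, and again $\rho<\infty$. In both cases every integrable cost has a dual solution.
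\end{exa}

\begin{exa}\label{exa_walk}
Let $\mu_1$ have a density comparable to $(1+|x|)^{-1-\alpha}$ with $\alpha>1$. Let $\mu_{i+1}=\mu_i*\gamma$, where $\gamma\ne\delta_0$ is a centered law on $[-1,1]$. We claim that, for $1\le p<\alpha$,
\[
\Lambda_p<\infty\iff\alpha>2p .
\]
The function $D_i$ is the convolution of $\mu_i$ with a continuous, non-negative, non-zero function of compact support. So $D_i$ and the density of $\mu_{i+1}$ are both comparable to $(1+|z|)^{-1-\alpha}$. By \eqref{eq_cut} the lengths of cuts are bounded away from zero. Hence $\sum_kh_{J_k}(y)\le C(1+y^2)$ for all disjoint families of cuts. Conversely, the intervals $[m+3k,m+3k+2]$, $k\ge1$, are cuts by Remark~\ref{rem_main}(c), and their payoffs sum to a function of quadratic growth. This proves the claim.

These marginals are regular and irreducible. Thus all bounded continuous costs have dual solutions if and only if the variance is finite. Since $W_i/D_i$ grows like $z^2$, for every $\alpha$ some non-negative, lower semi-continuous, integrable cost has none.
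\end{exa}

The numerical method of \cite{Sester} maximizes a sample average of $\mathrm V_c$ and is illustrated there with log-normal marginals. By Example~\ref{exa_scale}, the underlying problem then has a maximizer for every Borel payoff of linear growth, including digital and barrier payoffs. For bounded payoffs, the case $p=2$ of Theorem~\ref{thm_bounded} decides when there are always maximizers whose sampled terms have finite variance. In Example~\ref{exa_walk} with $\alpha>2$, this happens exactly for $\alpha>4$.

Two questions remain open here. We do not prove that $\Lambda_p<\infty$ is necessary when the marginals have atoms or gaps. For classes between bounded and integrable costs, our theorems give one necessary and one sufficient condition, and these need not coincide.

\section{Proof of Theorem~\ref{thm_bounded}}\label{sec_proof1}
Whenever a step $i$ is fixed, we write $\mu=\mu_i$, $\nu=\mu_{i+1}$, $D=D_i$, $W=W_i$, $I=I_i$ and $b=\sup I$. The kernel of $\pi\in\M(\mu,\nu)$ is denoted by $(\pi_x)$. All definitions in Section~\ref{sec_main} are symmetric under reflection about $m$.

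\subsection{Auxiliary results}
We first settle measurability. On the line, convex envelopes are computed from two-point combinations, so
\[
F^{**}(x)=\sup_{N\in\N}\ \inf\big\{\theta F(y)+(1-\theta)F(y')+N|\theta y+(1-\theta)y'-x|~\big|~\theta\in(0,1),\ y,y'\in\{F<\infty\}\big\}.
\]
By \cite[Lemma 7.30 and Proposition 7.47]{BS}, each $c_i(u,\cdot)$ is therefore lower semianalytic, hence universally measurable. The next lemma records the two arguments used in \cite[Section 3]{Sester}.

\begin{lem}\label{lem_weak}
Let $c$ be integrable and $u\in\mathcal U$.
\begin{itemize}
\item[(a)] For every $\Q\in\M$ we have $\mathrm V_c(u)\le\E_\Q[c]$. If equality holds, then $M_j:=c_j(u,S_1,\dots,S_j)$ is a $\Q$-martingale.
\item[(b)] If \eqref{eq_subhedge} holds for some real-valued $\Delta_j$ and some $u_1:\R\to[-\infty,\infty)$ in $L^1(\mu_1)$, then $\mathrm V_c(u)\ge\sum_{i=1}^n\int u_i\dd\mu_i$.
\end{itemize}
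\end{lem}

\begin{proof}
(a) The variable $M_n$ is integrable. Integrate the affine minorants of $c_{j+1}(u,S_1,\dots,S_j,\cdot)$ against $\kappa_j$. By backward induction, $M_j\le\E_\Q[M_{j+1}|\F_j]\le\E_\Q[M_n|\F_j]$. So $\E_\Q[M_1]\le\dots\le\E_\Q[M_n]$ in $[-\infty,\infty)$, which gives the inequality. Equality forces $M_j=\E_\Q[M_n|\F_j]$ for all $j$.

(b) We have $u_1(x_1)+\sum_{l<j}\Delta_l(x_1,\dots,x_l)(x_{l+1}-x_l)\le c_j(u,x_1,\dots,x_j)$ for $j=n$. For $j\ge2$ the left side is affine in $x_j$ or identically $-\infty$, so the inequality passes from $j$ to $j-1$. Thus $u_1\le c_1(u,\cdot)$.
\end{proof}

All our counterexamples depend on two consecutive coordinates, and we analyze them with the following lemma.

\begin{lem}\label{lem_reduce}
Fix a step $i$ with $\mu(I)=1$. Let $c=w(x_i,x_{i+1})$ be integrable, and let $\pi$ minimize $\int w\dd\pi$ over $\M(\mu,\nu)$. Suppose that $c$ has a dual solution with $u_j\in L^p(\mu_j)$ for all $j$. Then there is a Borel function $\psi:\R\to(-\infty,\infty]$ in $L^p(\nu)$ such that, for $\mu$-a.e.\ $x$, some affine function $L_x$ satisfies
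\begin{equation}\label{eq_contact}
L_x\le\psi+w(x,\cdot)\ \text{ on }\R,\qquad\text{with equality }\pi_x\text{-a.s.}
\end{equation}
\end{lem}

\begin{proof}
Choose a Markov law $\Q\in\M$ with $(S_i,S_{i+1})\sim\pi$. It is optimal for $c$, so $(M_j)$ is a martingale by Lemma~\ref{lem_weak}(a). Put $\psi_n:=-u_n$ and $\psi_j:=-u_j+\psi_{j+1}^{**}$ for $i<j<n$. Backward induction gives
\[
c_j(u,x_1,\dots,x_j)=w(x_i,x_{i+1})-\sum_{l=2}^{j-1}u_l(x_l)+\psi_j(x_j),\qquad j>i,
\]
wherever the sum is finite. At each stage $\psi_j$ has an affine minorant, because $M_{j-1}$ is a.s.\ finite. So the recursion is well defined.

Let $\psi:=\psi_{i+1}$. The identity $M_{i+1}=\E_\Q[M_n|\F_{i+1}]$ reads $\psi(S_{i+1})=-\E_\Q[\sum_{l>i}u_l(S_l)|\F_{i+1}]$, so $\psi\in L^p(\nu)$. The identity $M_i=\E_\Q[M_{i+1}|\F_i]$ reads
\[
(\psi+w(x,\cdot))^{**}(x)=\int(\psi+w(x,\cdot))\dd\pi_x\in\R\qquad\text{for }\mu\text{-a.e. }x.
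\]
For such $x$ the convex function $(\psi+w(x,\cdot))^{**}$ is finite $\nu$-a.e., hence on $I$. For $x\in I$ we take $L_x$ to be a tangent to it at $x$.
\end{proof}

We use the following consequence of \cite[Theorem 5.2 and Section 4]{NST}.

\begin{prop}[Nutz, Stebegg and Tan]\label{prop_nst}
Let the marginals be irreducible, and let $f:\R^n\to[0,\infty)$ be Borel with $v:=\sup_{\Q\in\M}\E_\Q[f]<\infty$. Then there are Borel functions $\varphi_i:\R\to(-\infty,\infty]$, finite $\mu_i$-a.e., and Borel functions $H_j:\R^j\to\R$ such that
\[
\Psi(x):=\sum_{i=1}^n\varphi_i(x_i)+\sum_{j=1}^{n-1}H_j(x_1,\dots,x_j)(x_{j+1}-x_j)
\]
satisfies $\Psi\ge f$ on $\R^n$ and $\E_\Q[\Psi]=v$ for every $\Q\in\M$.
\end{prop}

In \cite{NST} the inequality is stated on the effective domain of $\M$. For irreducible marginals this domain contains a product of Borel sets $A_i$ with $\mu_i(A_i)=1$ on which the $\varphi_i$ are finite. We have set $\varphi_i=\infty$ outside $A_i$.

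The $\varphi_i$ need not be integrable. The next lemma locates the obstruction in convex functions $\chi_i$, which play the role of the moderators of \cite{BNT,NST}.

\begin{lem}\label{lem_mod}
In Proposition~\ref{prop_nst} one can choose $(\varphi_i)$ and $(H_j)$, together with lower semi-continuous convex functions $\chi_2,\dots,\chi_n:\R\to[0,\infty]$, such that $\chi_{i+1}$ is finite on $I_i$ and vanishes at $m$, and such that the following holds for every $\Q\in\M$. Here $\chi_1:=\chi_{n+1}:=0$.
\begin{itemize}
\item[(a)] The functions $r_i:=\varphi_i+\chi_{i+1}-\chi_i$ satisfy $0\le r_i(S_i)\le\E_\Q[\Psi|\F_i]$ a.s.
\item[(b)] For $i<n$ there is an affine function $\ell_i$ with $\F_i$-measurable coefficients such that, a.s., $\ell_i\le\chi_{i+1}$ on $\R$ and $(\chi_{i+1}-\ell_i)(S_{i+1})\le\E_\Q[\Psi|\F_{i+1}]$.
\item[(c)] If $\chi_i\in L^1(\mu_i)$ for all $i$, then $\varphi_i\in L^1(\mu_i)$ for all $i$, and $\sum_i\int\varphi_i\dd\mu_i=v$.
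\end{itemize}
\end{lem}

\begin{proof}
Define $\chi_i:=(\varphi_i+\chi_{i+1})^{**}$ for $i=n,\dots,2$, and put
\[
\Psi_i:=\sum_{j\le i}\varphi_j(x_j)+\sum_{j<i}H_j\,(x_{j+1}-x_j),\qquad Z_i:=\Psi_i+\chi_{i+1}(x_i).
\]
Where $\Psi_i<\infty$, put $\ell_i(y):=-\Psi_i-H_i\,(y-x_i)$.

We have $Z_n=\Psi\ge0$. Suppose that $Z_{i+1}\ge0$, that $\chi_{i+2}>-\infty$, and that $\chi_{i+2}$ is finite $\mu_{i+1}$-a.e. The inequality $Z_{i+1}\ge0$ says that $\ell_i\le\varphi_{i+1}+\chi_{i+2}$. Hence $\ell_i\le\chi_{i+1}$, which gives $\chi_{i+1}>-\infty$ and $Z_i\ge0$. Moreover $\chi_{i+1}$ is finite $\mu_{i+1}$-a.e., hence on $I_i$, hence $\mu_i$-a.e. By induction these properties hold for all $i$. Almost surely,
\[
Z_1=r_1(S_1),\qquad Z_i=(\chi_{i+1}-\ell_i)(S_i),\qquad Z_{i+1}=r_{i+1}(S_{i+1})+(\chi_{i+1}-\ell_i)(S_{i+1}),
\]
and both terms in the last sum are non-negative. Jensen's inequality gives $Z_i\le\E_\Q[Z_{i+1}|\F_i]$, so $Z_i\le\E_\Q[\Psi|\F_i]$. This proves (a) and (b).

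To normalize, let $A$ be a tangent to $\chi_{i+1}$ at $m\in I_i$. Subtract $A$ from $\chi_{i+1}$, $\varphi_{i+1}$ and $\ell_i$, add $A$ to $\varphi_i$, and add its slope to $H_i$. This leaves $\Psi$ and all $Z_j$ and $r_j$ unchanged, and it yields $\chi_{i+1}\ge0=\chi_{i+1}(m)$.

For (c), Jensen's inequality gives
\begin{equation}\label{eq_jensen}
\|\chi_{i+1}\|_{L^q(\mu_i)}\le\|\chi_{i+1}\|_{L^q(\mu_{i+1})},\qquad q\in[1,\infty].
\end{equation}
So $\varphi_i=r_i+\chi_i-\chi_{i+1}$ and $\Psi_i=Z_i-\chi_{i+1}(S_i)$ are integrable. Then each $H_i\,(S_{i+1}-S_i)$ is integrable and has conditional mean zero. Hence $\sum_i\int\varphi_i\dd\mu_i=\E_\Q[\Psi]=v$.
\end{proof}

Fix a step $i$ and write $\chi=\chi_{i+1}$. For $b'\in(m,b)$ we define the \emph{truncation}
\begin{equation}\label{eq_zeta}
\zeta(y):=\begin{cases}0,&y\le m,\\ \chi(y),&m\le y\le b',\\ \chi(b')+\chi'_-(b')(y-b'),&y\ge b'.\end{cases}
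\end{equation}
It is convex and Lipschitz. As $b'\uparrow b$ it increases to $\chi\one_{[m,\infty)}$ on the closure of $I$, hence $\nu$-a.e. Furthermore,
\begin{equation}\label{eq_clip}
\text{for every affine }\ell\le\chi\text{ there is an affine }\tilde\ell\text{ with }0\le\zeta-\tilde\ell\le\chi-\ell .
\end{equation}
Indeed, take $\tilde\ell=0$ if the slope of $\ell$ is negative, and $\tilde\ell=\ell$ if the slope lies in $[0,\chi'_-(b')]$. If the slope is larger, take the affine function in the last line of \eqref{eq_zeta}.

\subsection{Sufficiency}
The implication (ii)$\Rightarrow$(iii) is trivial. Assume (i), and let $c$ be bounded and Borel. Adding a constant to $c$ does not change its dual solutions, and they scale with $c$. For constant $c$ we take $u=0$. So we may assume $\inf c=-1$ and $\sup c=0$.

Apply Proposition~\ref{prop_nst} and Lemma~\ref{lem_mod} to $f=-c$. Since $(\Psi-1)^+\le\Psi-f$, we have $\inf_{\Q\in\M}\E_\Q[(\Psi-1)^+]=0$. By Lemma~\ref{lem_mod}(a),(b) and Jensen's inequality,
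\begin{equation}\label{eq_slack}
0\le r_i\le1\quad\mu_i\text{-a.e.},\qquad\inf_{\Q\in\M}\E_\Q\Big[\big((\chi_{i+1}-\ell_i)(S_{i+1})-1\big)^+\Big]=0 .
\end{equation}
Fix a step $i$ and a truncation $\zeta\not\equiv0$ of $\chi=\chi_{i+1}$. We will show that
\begin{equation}\label{eq_goal}
\|\zeta\|_{L^p(\nu)}\le200(1+\Lambda_p).
\end{equation}
For a compact interval $J$, let $\gap(J)$ be the maximum over $J$ of the difference between the chord of $\zeta$ over $J$ and $\zeta$. It depends continuously on the endpoints of $J$.

\medskip\noindent\emph{Step 1: every $J=[s,t]$ with $\gap(J)\ge2$ is a cut.}
Let $\ell\le\chi$ be affine, and let $\eta:=\zeta-\tilde\ell\ge0$ be given by \eqref{eq_clip}. There is $z_0\in(s,t)$ with $\max\{\eta(s),\eta(t)\}\ge\eta(z_0)+2$. Suppose that $\eta(t)\ge\eta(z_0)+2$. By convexity, for $y\ge t$,
\[
\eta(y)-1\ge1+\frac{2(y-t)}{|J|}\ge\frac{y-s}{|J|}.
\]
Therefore, for all $z\in J$ and $y\in\R$,
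\[
(y-z)^+\le|y-z|\one_J(y)+|J|\,\big((\chi-\ell)(y)-1\big)^+ .
\]
If instead $\eta(s)\ge\eta(z_0)+2$, the same bound holds for $(z-y)^+$. We apply this, path by path, with $\ell=\ell_i$ inside the minimum in \eqref{eq_D}. For every $\Q\in\M$ and $z\in J$ we obtain
\[
D(z)\le\int_J|y-z|\dd\nu(y)+|J|\,\E_\Q\Big[\big((\chi-\ell_i)(S_{i+1})-1\big)^+\Big].
\]
Now \eqref{eq_slack} gives \eqref{eq_cut}.

\medskip\noindent\emph{Step 2: a selection of Vitali type.}
Say that two intervals \emph{overlap} if their interiors meet. Intervals with $\gap\ge2$ exist, because $\zeta$ is not affine. They all meet $(m,b')$, and their lengths are bounded away from zero, because $\zeta$ is Lipschitz. Select a shortest one. Then repeatedly select a shortest one among those that overlap none of the intervals selected so far. The minima exist by compactness, and the procedure stops after finitely many rounds.

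Label the selected intervals from left to right as $J_k=[s_k,t_k]$, $k=1,\dots,N$. By minimality $\gap(J_k)=2$, so they are cuts. Moreover,
\begin{equation}\label{eq_vitali}
\text{every interval }K\text{ with }\gap(K)\ge2\text{ overlaps some }J_j\text{ with }|J_j|\le|K|.
\end{equation}
Indeed, $K$ was still a candidate in the first round in which an interval overlapping it was selected.

Let $\tilde\zeta$ be the convex polygon that interpolates $\zeta$ at all points $s_k,t_k$, has slope $0$ to the left of $s_1$, and has slope $\chi'_-(b')$ to the right of $t_N$. By \eqref{eq_vitali}, an interval that overlaps no $J_k$ has $\gap<2$. So each piece of $\tilde\zeta$ is a chord, or a limit of chords, over intervals with $\gap\le2$. Thus $\zeta\le\tilde\zeta\le\zeta+2$. In particular $\tilde\zeta\le2$ to the left of $s_1$, and
\begin{equation}\label{eq_polygon}
\zeta(y)\le\tilde\zeta(y)\le2+\sum_q\sigma_q(y-q)^+ .
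\end{equation}
Here $q$ runs through the kinks of $\tilde\zeta$, and $\sigma_q>0$ is the jump of the slope at $q$.

\medskip\noindent\emph{Step 3: each kink is controlled by a neighbouring cut.}
Put $g_k(y):=(y-s_k)^+/|J_k|$ and $g_0:=g_{N+1}:=0$. Let the kink $q$ be an endpoint of $J_k$, and let $K:=[q-8/\sigma_q,q+8/\sigma_q]$. At $q$, the chord of $\tilde\zeta$ over $K$ exceeds $\tilde\zeta(q)=\zeta(q)$ by at least $4$. Since $\zeta\ge\tilde\zeta-2$, we get $\gap(K)\ge2$.

By \eqref{eq_vitali}, $K$ overlaps some $J_j$ with $\sigma_q\le16/|J_j|$. Any selected interval lying between $q$ and $J_j$ is contained in $K$, and so has these two properties as well. We may therefore assume that there is no such interval. This leaves two cases.
\begin{itemize}
\item If $j\in\{k-1,k\}$, then $s_j\le q$, and $\sigma_q(y-q)^+\le16g_j(y)$.
\item If $j=k+1$ and $q=t_k$, then $s_{k+1}-q\le8/\sigma_q$, and
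\[
\sigma_q(y-q)^+\le16g_{k+1}(y)+8\cdot\one_{\{y>t_k\}}\le16g_{k+1}(y)+8g_k(y).
\]
\end{itemize}
In both cases $\sigma_q(\cdot-q)^+\le16(g_{k-1}+g_k+g_{k+1})$. Hence \eqref{eq_polygon} gives $\zeta\le2+96\sum_kg_k$.

Since $t_1>m$, we have $g_1\le1+h_{J_1}$ and $g_k=h_{J_k}$ for $k\ge2$. The cuts with odd index are pairwise disjoint, and so are those with even index. Therefore $\|\zeta\|_{L^p(\nu)}\le98+192\Lambda_p$, which proves \eqref{eq_goal}.

\medskip\noindent\emph{Step 4: conclusion.}
Let $b'\uparrow b$, and argue in the same way to the left of $m$. This gives $\|\chi_{i+1}\|_{L^p(\mu_{i+1})}\le400(1+\Lambda_p)$ for every $i<n$. By \eqref{eq_jensen} and \eqref{eq_slack}, the functions $u_i:=-\varphi_i$ satisfy \eqref{eq_bound}. They satisfy \eqref{eq_subhedge} with $\Delta_j:=-H_j$, and Lemma~\ref{lem_mod}(c) gives $\sum_i\int u_i\dd\mu_i=-v=\mathrm P(c)$. By Lemma~\ref{lem_weak}, $(u_2,\dots,u_n)$ is a dual solution.

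\subsection{Necessity of irreducibility}\label{sec_irred}
Let the marginals be regular. Then $\mu_i(I_i)=1$ for all $i<n$, because $\mu_i$ is atomless and carried by the closure of $I_i$. If they are not irreducible, there are a step $i$ and a point $z\in I$ with $D(z)=0$. We show that $c=-f(x_i,x_{i+1})$ has no dual solution, where
\[
f(x,y):=\min\Big\{1,\big(((z-x)(y-z))^+\big)^{1/4}\Big\}.
\]
By \eqref{eq_D}, $f$ vanishes a.s.\ under every $\pi\in\M(\mu,\nu)$, so every $\pi$ is optimal. The call and the put with strike $z$ have the same positive prices under $\mu$ as under $\nu$. So both measures charge both sides of $z$, and $z$ is interior to both supports.

Suppose there is a dual solution. Fix $\pi$, and take $\psi$ and $L_x$ from Lemma~\ref{lem_reduce}. Since $f\ge0$, we have $L_x\le\psi^{**}\le\psi$, with equality $\pi_x$-a.s. Hence $\psi=\psi^{**}$ $\nu$-a.e., and Jensen's inequality shows that $L_x$ is a tangent to $\psi^{**}$ at $x$. The function $\psi^{**}$ is Lipschitz near $z$, say with constant $C$. For $\mu$-a.e.\ $x$ and $\nu$-a.e.\ $y$ near $z$ we get
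\[
f(x,y)\le\psi^{**}(y)-L_x(y)\le2C|y-x|.
\]
By continuity, $f(x,y)\le2C|y-x|$ for all $x,y$ near $z$. This contradicts $f(z-\delta,z+\delta)=\sqrt\delta$ for small $\delta>0$.

\subsection{Necessity of the condition on cuts}
Let the marginals be regular and irreducible, and let $\Lambda_{i,p}=\infty$ for some step $i$. We construct a bounded continuous cost that has no dual solution in $L^p$.

\medskip\noindent\emph{Step 1: a divergent sequence of cuts.}
Let $K\subset I$ be a compact interval containing $m$. By \eqref{eq_cut}, a cut $J$ that meets $K$ has $|J|\ge d:=\min_KD>0$, and so $h_J\le|\cdot-m|/d$. A disjoint family contains at most $2+|K|/d$ such cuts. Among the remaining cuts of the family, those that miss $I$ have $h_J=0$ $\nu$-a.e. At most two others are not contained in $I$, and they have $h_J\le1$ $\nu$-a.e. Since the identity is in $L^p(\nu)$, the supremum defining $\Lambda_{i,p}$ stays infinite when it is restricted to cuts inside $I\setminus K$.

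After a reflection, we may therefore assume that it is infinite over cuts inside $(b',b)$, for every $b'\in(m,b)$. Choose finite disjoint families of cuts in $(m,b)$, each to the right of the previous one and tending to $b$, such that the payoffs of the $j$-th family have a sum of norm at least $j^2$. Give the cuts of the $j$-th family the weight $1/j$. We obtain cuts $J_k=[s_k,t_k]\subset(m,b)$ with $t_k<s_{k+1}$ and $s_k\uparrow b$, and non-increasing weights $\varepsilon_k\to0$, such that
\begin{equation}\label{eq_chi}
\chi(y):=\sum_{k\ge1}\sigma_k(y-s_k)^+,\qquad\sigma_k:=\frac{\varepsilon_k}{|J_k|},\qquad\text{satisfies }\chi\notin L^p(\nu).
\end{equation}
The function $\chi$ is non-decreasing, and the sum is locally finite on $(-\infty,b)$. If $b<\infty$, then \eqref{eq_chi} forces $\chi(b-)=\infty$. In all cases $\chi:\R\to[0,\infty]$ is continuous.

\medskip\noindent\emph{Step 2: splitting the marginals at one cut.}
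Since $\nu$ is atomless and $D>0$ on $J_k$, compactness gives a shortest cut $[s',t']=[s_k',t_k']$ inside $J_k$. The function
\[
F(z):=\int_{[s',t']}|y-z|\dd\nu(y)-D(z)
\]
is $C^1$. Its minimum over $[s',t']$ is $0$, as otherwise the cut could be shortened.

This minimum is not attained at $s'$. Otherwise $F(s')=0\le F'(s')$, and $D''=\nu-\mu\le\nu$ would give
\[
D(t')\le\int_{[s',t']}(y-s')\dd\nu(y)-\nu([s',t'])(t'-s')+\int_{[s',t']}(t'-y)\dd\nu(y)=0 .
\]
By symmetry it is not attained at $t'$. So $F(\xi_k)=F'(\xi_k)=0$ for some $\xi_k\in(s',t')$. These two equations say that
\[
G_k(z):=\begin{cases}D(z)-\int_{(s',\xi_k)}(z-y)^+\dd\nu(y),&z\le\xi_k,\\[2pt] \int_{(\xi_k,t')}(y-z)^+\dd\nu(y),&z\ge\xi_k,\end{cases}
\]
is well defined and $C^1$. Its second derivative is
\[
G_k''=\nu|_{E_k}-\mu|_{(-\infty,\xi_k)},\qquad E_k:=(-\infty,s_k')\cup(\xi_k,t_k').
\]
We have $G_k=D$ on $(-\infty,s']$ and $G_k=0$ on $[t',\infty)$. The function $G_k$ is non-negative outside $(s',\xi_k)$ and concave on $[s',\xi_k]$, so $G_k\ge0$. The function $D-G_k$ is positive on $(s',\xi_k]\cup[t',b)$ and concave on $[\xi_k,t']$. So $D-G_k\ge0$, with strict inequality on $(s',b)$.

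\medskip\noindent\emph{Step 3: a coupling with short range.}
Put $G_0:=0$, $E_0:=\emptyset$, $\xi_0:=s_0:=-\infty$ and $\varepsilon_0:=\varepsilon_1$. For $k\ge0$ let
\[
\alpha_k:=\mu|_{(\xi_k,\xi_{k+1})},\qquad\beta_k:=\nu|_{E_{k+1}\setminus E_k},\qquad\Gamma_k:=G_{k+1}-G_k .
\]
Then $\sum_k\alpha_k=\mu$, $\sum_k\beta_k=\nu$, and $\beta_k$ is carried by $[s_k,t_{k+1}]$. The function $\Gamma_k$ equals $D-G_k$ to the left of $s_{k+1}'$, and it equals $G_{k+1}$ to the right of $s'_{k+1}$. So it is non-negative and vanishes at $\pm\infty$. Since $\Gamma_k''=\beta_k-\alpha_k$, it follows that $\Gamma_k(z)=\int(y-z)^+\dd(\beta_k-\alpha_k)(y)$, and that $\alpha_k$ precedes $\beta_k$ in convex order.

To obtain a continuous cost later, we transport a small piece of $\alpha_k$ next to $\xi_k$ separately. Let $k\ge1$ and $t_k^*:=\min\{t_k+|J_k|,s_{k+1}\}$. Choose non-degenerate compact intervals $U\subset(s_k',\xi_k)$ and $U'\subset(t_k',t_k^*)$. Both have positive $\nu$-measure, $\beta_k$ agrees with $\nu$ on them, and $\Gamma_k$ has a positive minimum on their convex hull $V$.

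For $0<\delta_k<t_k'-\xi_k$ let $\hat\alpha_k:=\mu|_{(\xi_k,\xi_k+\delta_k)}$. Send each $x\in(\xi_k,\xi_k+\delta_k)$ to the mixture of $\nu(\cdot\,|\,U)$ and $\nu(\cdot\,|\,U')$ with mean $x$, and let $\hat\beta_k$ be the image of $\hat\alpha_k$ under this kernel. The function $z\mapsto\int(y-z)^+\dd(\hat\beta_k-\hat\alpha_k)(y)$ vanishes outside $V$ and is at most $|V|\hat\alpha_k(\R)$. We fix $\delta_k$ so small that this function is at most $\Gamma_k$ and that $\hat\beta_k\le\beta_k$. Then $\alpha_k-\hat\alpha_k$ precedes $\beta_k-\hat\beta_k$ in convex order.

Couple these remainders, and the pair $(\alpha_0,\beta_0)$, by Strassen's theorem. Adding all pieces gives $\pi\in\M(\mu,\nu)$ such that, for $\pi$-a.e.\ $(x,y)$,
\begin{equation}\label{eq_range}
\begin{aligned}
\xi_k<x<\xi_{k+1}&\ \Longrightarrow\ s_k\le y\le t_{k+1}&&(k\ge0),\\
\xi_k<x<\xi_k+\delta_k&\ \Longrightarrow\ s_k\le y\le t_k^*&&(k\ge1).
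\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the cost.}
Let $\theta_k:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\xi_k]$ and to $1$ on $[\xi_k+\delta_k,\infty)$. For $x<b$ define the affine function $A_x(y):=\sum_{k\ge1}\sigma_k\theta_k(x)(y-s_k)$. This sum is locally finite in $x$. Put
\[
B(x,y):=\chi(y)-A_x(y)=\sum_{k\ge1}\sigma_k\big[(1-\theta_k(x))(y-s_k)^++\theta_k(x)(s_k-y)^+\big].
\]
Let $(x,y)$ satisfy \eqref{eq_range}, with $\xi_k<x<\xi_{k+1}$. If $k\ge1$ and $x<\xi_k+\delta_k$, only the $k$-th term can be non-zero, and it is at most $2\varepsilon_k$. Otherwise only the $(k+1)$-st term can be non-zero, and it is at most $\varepsilon_{k+1}$. Thus
\begin{equation}\label{eq_small}
B(x,y)\le2\varepsilon_k\qquad\text{for }\pi\text{-a.e. }(x,y)\text{ with }\xi_k<x<\xi_{k+1}.
\end{equation}
Since $\varepsilon_k\to0$, there is a bounded continuous $e:\R\to[0,\infty)$ with $e\ge3\varepsilon_k$ on $(\xi_k,\xi_{k+1})$ for all $k\ge0$, and with $e=0$ on $[b,\infty)$ if $b<\infty$. Define
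\[
f(x,y):=\min\{B(x,y),e(x)\}\ \text{ for }x<b,\qquad f(x,y):=0\ \text{ for }x\ge b .
\]
This function is bounded and continuous on $\R^2$. We take $c:=-f(x_i,x_{i+1})$.

Under any $\pi'\in\M(\mu,\nu)$, the $k$-th term of $B$ has the integral
\[
\sigma_k\Big(\int(y-s_k)^+\dd\nu(y)-\int\theta_k(x)(x-s_k)\dd\mu(x)\Big).
\]
The terms are non-negative, so $\int B\dd\pi'$ does not depend on $\pi'$. With \eqref{eq_small} we get $\int f\dd\pi'\le\int B\dd\pi'=\int B\dd\pi=\int f\dd\pi$. So $\pi$ is optimal for $w=-f$.

\medskip\noindent\emph{Step 5: there is no dual solution in $L^p$.}
Suppose there is one, and take $\psi\in L^p(\nu)$ and $L_x$ from Lemma~\ref{lem_reduce}. Let $Y$ be the set of those $y\in I$ for which there are $k\ge0$ and $x\in(\xi_k,\xi_{k+1})$ with
\[
y\ge s_k,\qquad B(x,y)\le2\varepsilon_k,\qquad L_x\le\psi-f(x,\cdot)\text{ on }\R\text{ with equality at }y .
\]
By \eqref{eq_contact}, \eqref{eq_range} and \eqref{eq_small}, every Borel set containing $Y$ has full $\nu$-measure. In particular $Y$ is dense in $I$. For each $y\in Y$ fix such a pair $(k,x)$, and let $\lambda(y)$ be the slope of $L_x-A_x$. The function $g:=\psi-\chi$ on $I$ is finite on $Y$.

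Let $K\subset I$ be a compact interval. Only finitely many $k$ occur for $y\in Y\cap K$, and the corresponding functions $B(x,\cdot)$ are uniformly Lipschitz on $K$. So there is $\delta>0$ such that $B(x,y')\le3\varepsilon_k$, and hence $f(x,y')=B(x,y')$, whenever $y\in Y\cap K$, $y'\in K$ and $|y'-y|<\delta$. At these points $g(y')\ge(L_x-A_x)(y')$, with equality at $y'=y$. Therefore
\begin{equation}\label{eq_local}
g(y')\ge g(y)+\lambda(y)(y'-y)\qquad\text{for }y,y'\in Y\cap K\text{ with }|y'-y|<\delta .
\end{equation}
Exchanging $y$ and $y'$ and adding shows that $(\lambda(y')-\lambda(y))(y'-y)\ge0$ for such pairs. Any two points of $Y\cap K$ are joined by a monotone chain in $Y$ with steps shorter than $\delta$. So $\lambda$ is non-decreasing on $Y\cap K$, and summing \eqref{eq_local} along the chain removes the restriction $|y'-y|<\delta$.

As $K$ was arbitrary, a fixed $y_0\in Y$ satisfies $g(y)\ge g(y_0)+\lambda(y_0)(y-y_0)$ for all $y\in Y$, hence for $\nu$-a.e.\ $y$. This means that
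\[
0\le\chi(y)\le\psi(y)-g(y_0)-\lambda(y_0)(y-y_0)\qquad\text{for }\nu\text{-a.e. }y.
\]
The right side belongs to $L^p(\nu)$, which contradicts \eqref{eq_chi}. Together with Section~\ref{sec_irred}, this proves (iii)$\Rightarrow$(i) for regular marginals.\qed

\section{Proof of Theorem~\ref{thm_integrable}}\label{sec_proof2}
The implication (ii)$\Rightarrow$(iii) is trivial.

\medskip\noindent\emph{Proof of \textup{(i)}$\Rightarrow$\textup{(ii)}.}
Let $f$ be as in Proposition~\ref{prop_nst}, and use the representation from Lemma~\ref{lem_mod}. Fix a step $i$, a law $\Q\in\M$ and a truncation $\zeta$ of $\chi_{i+1}$. We have $\zeta=\int(\cdot-z)^+\,\zeta''(\mathrm dz)$, where the measure $\zeta''$ is carried by $[m,b']\subset I$. So
\[
\int\zeta\dd\nu=\int W\dd\zeta''\le\rho\int D\dd\zeta''=\rho\,\E_\Q[\zeta(S_{i+1})-\zeta(S_i)].
\]
By \eqref{eq_clip}, $\int\zeta\dd\kappa_i-\zeta(S_i)\le\int(\chi_{i+1}-\ell_i)\dd\kappa_i$ a.s. Lemma~\ref{lem_mod}(b) then gives $\int\zeta\dd\nu\le\rho v$. Letting $b'\uparrow b$ and reflecting, we get $\int\chi_{i+1}\dd\nu\le2\rho v$. By Lemma~\ref{lem_mod}(c), the $\varphi_i$ are integrable and $\sum_i\int\varphi_i\dd\mu_i=v$.

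Now let $c$ be integrable. Then $v:=\sup_{\Q\in\M}\E_\Q[|c|]$ is finite. Otherwise we could pick $\Q_k$ with $\E_{\Q_k}[|c|]\ge2^k$, and $c$ would not be integrable under $\sum_{k\ge1}2^{-k}\Q_k\in\M$. Apply the previous paragraph to $|c|$, which gives $\Psi$, $(\varphi_i)$ and $(H_j)$. Apply it again to the function that equals $\Psi-c$ on $\{\Psi<\infty\}$ and $0$ elsewhere. This gives $(\tilde\varphi_i)$ and $(\tilde H_j)$ with $\sum_i\int\tilde\varphi_i\dd\mu_i=v-\mathrm P(c)$.

Put $u_i:=\varphi_i-\tilde\varphi_i$ where both terms are finite, and $u_i:=-\infty$ elsewhere. Put $\Delta_j:=H_j-\tilde H_j$. Then \eqref{eq_subhedge} holds and $\sum_i\int u_i\dd\mu_i=\mathrm P(c)$. By Lemma~\ref{lem_weak}, $(u_2,\dots,u_n)$ is a dual solution.

\medskip\noindent\emph{Proof of \textup{(iii)}$\Rightarrow$\textup{(i)}.}
If the marginals are regular but not irreducible, then $1-f(x_i,x_{i+1})$, with $f$ from Section~\ref{sec_irred}, violates (iii). So let them be irreducible, and let $W/D$ be unbounded on $I$ for some step $i$.

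The ratio is continuous on $I$. After a reflection, there are therefore points $m<z_k\uparrow b$, none of them an atom of $\mu$, with $W(z_k)\ge2^kD(z_k)$. The measure $\nu$ has no atom at $b$. Otherwise, as $z\uparrow b$, we would have $W(z)\ge\nu(\{b\})(b-z)$ and $W(z)-D(z)\le\mu((z,b))(b-z)$, so that $W/D\to1$. Define
\[
\chi(y):=\sum_{k\ge1}\frac{(y-z_k)^+}{W(z_k)},\qquad w(x,y):=\one_{\{x<b,\ y<b\}}\sum_{k\ge1}\frac{|y-z_k|}{W(z_k)}\one_{\{(x-z_k)(y-z_k)<0\}} .
\]
Each term of $\chi$ has $\nu$-integral $1$, so $\int_I\chi\dd\nu=\infty$. The function $w$ is real-valued, non-negative and lower semi-continuous. For $x,y<b$ with $x\notin\{z_1,z_2,\dots\}$ it equals $\chi(y)-\chi(x)-\chi'(x)(y-x)$. Integrating term by term, we find
\[
\int w\dd\pi=\sum_{k\ge1}\frac{D(z_k)}{W(z_k)}\le1\qquad\text{for every }\pi\in\M(\mu,\nu).
\]
So $c:=w(x_i,x_{i+1})$ belongs to the class in (iii), and every $\pi$ is optimal.

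Suppose that $c$ has a dual solution. Fix $\pi$, and take $\psi\in L^1(\nu)$ from Lemma~\ref{lem_reduce}. By \eqref{eq_contact}, for $\mu$-a.e.\ $x$ the function $g:=\psi+\chi$ on $(-\infty,b)$ has an affine minorant that agrees with it $\pi_x$-a.s. Let $\hat g$ be the supremum of all affine minorants of $g$ on $(-\infty,b)$. Then $\hat g=g$ $\nu$-a.e. Since $\hat g$ is convex, it is affine on the interior of the convex hull of the support of $\pi_x$, for $\mu$-a.e.\ $x$.

For every $z\in I$ we have $D(z)>0$. By \eqref{eq_D}, the kernel $\pi_x$ charges both sides of $z$ for a set of $x$ of positive $\mu$-measure. Hence $\hat g$ is affine near every point of $I$, and so on all of $I$. Then $\chi=\hat g-\psi$ $\nu$-a.e.\ on $I$, and this function is $\nu$-integrable. This contradicts $\int_I\chi\dd\nu=\infty$.\qed

\end{document}
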